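# Generic Frameworks in $SE(2)$ can be Hard to Certify and to Localize using only Bearing Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ planar robots measures body-frame bearings along the edges of a directed graph. Zelazo, Franchi and Robuffo Giordano gave a rank test for the infinitesimal rigidity of such an $SE(2)$ framework, and a locally convergent estimator. We prove limits on making these results global, which hold even for generic frameworks with exact measurements. First, we construct a graph with $3n-4$ edges on which any test of global rigidity by signs of polynomials needs degree at least $2^{n-8}$. Degree $2^{O(n)}$ always suffices. Deciding global rigidity is also coNP-hard when the answer is constant on a ball of fixed radius. Second, for bounded edge lengths, we determine the best radius of convergence up to a constant factor. If $\sigma$ is the max-norm margin of the length-scaled rigidity matrix, then a Newton iteration recovers the poses in polynomial time from initial error $\sigma/40$. Unless NP = RP, no polynomial-time estimator does so from error $C_1\sigma$, for an absolute constant $C_1$, even on generic globally rigid frameworks. Under the randomized exponential time hypothesis, estimation needs exponential time even after a random perturbation of the poses of small constant size.

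## I. Introduction

Robot teams that operate without GPS or a compass must infer their relative positions from on-board sensors. A camera supplies the bearing of another robot in the body frame of the observer, and this measurement need not be reciprocated. One would like to know whether such bearings determine the formation up to similarity, and whether the formation can then be computed.

Zelazo, Franchi and Robuffo Giordano [1] introduced rigidity in $SE(2)$ to study these questions. They characterized infinitesimal rigidity by the rank of the *directed bearing rigidity matrix*. They also showed that a gradient estimator converges on an infinitesimally rigid framework if it starts within some distance $\epsilon>0$ of the true values. Global rigidity is defined in [1] but not characterized, and analogues of results from distance and parallel rigidity are proposed as further work.

Those two theories suggest that global statements should be available for generic positions. With a common reference frame, the bearing equations are linear and infinitesimal rigidity implies global rigidity [2]. For distances, global rigidity is hard to decide at special positions [3]. At generic positions, however, it is decided by the rank of a stress matrix [4], [5], and in the plane by a polynomial-time graph test [6]. This work shows that genericity brings no such simplification in $SE(2)$.

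### Related Work and Contribution

Chen, Cao and Li [7] showed that local rigidity under signed angle constraints does not imply global rigidity. Their example is a ray that meets a circular arc twice, and it is the source of all ambiguity in our constructions. A related example appears in [8]. For undirected graphs with all angles between adjacent edges measured, generic global rigidity has Laman-type characterizations [9], [10]. These do not cover one-way sensing.

The closest hardness result is due to Nistér, Kahl and Stewénius [11], who encode Boolean formulas in structure from motion with missing data. Aspnes, Goldenberg and Yang [12] show that localization from distances is hard even when the solution is unique. Bruck, Gao and Jiang [13] prove hardness for angle measurements combined with unit-disk constraints. To our knowledge, none of these results covers exact generic data with a unique solution, or quantifies the value of an initial estimate.

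Our contributions are the following.

1. Moving one agent along a segment can switch global rigidity exponentially many times. Polynomial sign tests for global rigidity need degree $2^{\Theta(n)}$ in the worst case (Theorem III.2). This uses no complexity assumption.
2. Deciding global rigidity is coNP-hard even when the answer is constant on a ball of fixed radius (Corollary IV.5).
3. For bounded edge lengths, and unless NP = RP, the largest radius of convergence that a polynomial-time estimator can guarantee is $\Theta(\sigma)$, where $\sigma$ is the margin of Definition II.3 (Theorem V.1).
4. Under the randomized exponential time hypothesis, estimation has exponential smoothed complexity for perturbations of small constant size (Theorem V.2).

The graphs we construct have exactly $3n-4$ edges, so their bearings can be perturbed independently. Uniqueness is enforced by strict inequalities, since a bearing specifies a ray and not just a line. In computer vision such inequalities are called chirality constraints [14]. Distances alone offer no such mechanism, because generic global rigidity then requires redundant edges when $n\ge4$ [15]. Additional unit-disk inequalities can play a similar role [16].

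Section II reviews the model. The degree bound is proved in §III, and formulas are encoded in §IV. Estimation is treated in §V. A small example is given in §VI, and concluding remarks in §VII.

### Preliminaries and Notations

We identify $\mathbb R^2$ with $\mathbb C$ and write $[z,w]=\operatorname{Im}(\bar z w)$. Angles are taken modulo $2\pi$. A directed graph is $\mathcal G=(\mathcal V,\mathcal E)$, with $n=|\mathcal V|$, and $u$ *sees* $v$ if $(u,v)\in\mathcal E$. For a variation $h=(\dot p,\dot\psi)$ of positions and headings, we use the norm
$$\|h\|=\max_v\max\{|\dot p_v|,|\dot\psi_v|\}.$$
Distances between configurations refer to this norm. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Rigidity in $SE(2)$ and Vertex Additions

A framework $(\mathcal G,\chi)$ assigns a pose $\chi_v=(p_v,\psi_v)$ to each agent, with adjacent agents at distinct positions. The edge $(u,v)$ has length $\ell_{uv}=|p_v-p_u|$ and bearing
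$$\beta_{uv}=\arg(p_v-p_u)-\psi_u .$$
Bearings are invariant under translations, dilations and coordinated rotations. We remove these motions by fixing two adjacent agents $\iota,\kappa$ at $p_\iota=0$ and $p_\kappa=1$. All configurations and estimates below are normalized in this way, which leaves $3n-4$ coordinates.

**Definition II.1 (Global Rigidity).** A *realization* of $\beta$ is a configuration with bearing vector $\beta$. A framework is *globally rigid* if it is the only realization of its bearings.

For distinct positions that are not all collinear, this agrees with [1]. Indeed, the bearings of the complete graph fix all heading differences. They therefore fix all connecting directions up to a common rotation, and hence the shape.

**Definition II.2 (Generic Frameworks).** A framework is *generic* if its $2n-4$ free position coordinates and the $n$ numbers $\tan(\psi_v/2)$ are algebraically independent over $\mathbb Q$.

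Non-generic configurations form a null set. If $|\mathcal E|=3n-4$, their image under the smooth bearing map is also null. In that case, *for almost every $\beta$, all realizations are generic*.

**Definition II.3 (Margin).** Let $M$ be the Jacobian of the bearings in the free coordinates, with each row multiplied by its edge length:
$$(Mh)_{uv}=\Big[\frac{p_v-p_u}{\ell_{uv}},\ \dot p_v-\dot p_u\Big]-\ell_{uv}\dot\psi_u .\tag{1}$$
The *margin* of the framework is $\sigma=\min_{\|h\|=1}\|Mh\|_\infty$.

Thus $\sigma>0$ exactly when the directed bearing rigidity matrix has rank $3n-4$, which is the test for infinitesimal rigidity in [1].

Our graphs start from the edges $(\iota,\kappa)$ and $(\kappa,\iota)$, which determine $\psi_\iota$ and $\psi_\kappa$. Each further agent is joined to earlier agents by three edges. The matrix $M$ is then square and block lower triangular, with a $3\times3$ diagonal *block* for each added agent. We use three kinds of addition.

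- A *triangulation* is seen by two earlier agents and sees one. If the two lines of sight are not parallel, it has at most one pose, and its block is invertible there.
- A *switch* is seen by $\iota$ and sees two earlier agents.
- A *resection* sees three earlier agents.

**Proposition II.4.** *Let the switch $v$ see $a$ and $b$, and fix the earlier poses. Put $\zeta=e^{i(\psi_\iota+\beta_{\iota v})}$, $\gamma=\beta_{vb}-\beta_{va}$, and*
$$Q(r)=e^{-i\gamma}(p_b-r\zeta)\overline{(p_a-r\zeta)},\qquad r\in\mathbb R .$$

1. *The poses of $v$ correspond, through $p_v=r\zeta$, to the numbers $r>0$ for which $Q(r)$ is real and positive. The block of $v$ has determinant $\pm\operatorname{Im}Q'(r)$.*
2. *Suppose that $\lambda=p_b\bar p_a$ is real and positive, that $\omega=p_b\bar\zeta+\bar p_a\zeta$ is not real, and that $r_0$ gives a pose. Then, with $\nu=|r_0+\lambda/r_0-\omega|$,*
$$Q(r)=e^{-i\gamma}(r-r_0)(r-\lambda/r_0)+\nu r,\qquad \sin\gamma=-\frac{\operatorname{Im}\omega}{\nu}\neq0 .\tag{2}$$
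*In particular, the poses are given by $r_0$ and $\lambda/r_0$.*

*Proof.* The edge $(\iota,v)$ forces $p_v=r\zeta$ with $r>0$. The other two edges admit a common heading exactly when $Q(r)>0$, and this heading is unique.

Write $\dot p_v=\zeta(\dot r+i\dot y)$. The first row of the block is $\dot y$. The other two rows are $\ell_{vu}(d\arg(p_u-p_v)-\dot\psi_v)$ for $u=a,b$. The determinant is therefore $\pm\ell_{va}\ell_{vb}\,\partial_r\arg Q$. This equals $\pm\operatorname{Im}Q'(r)$, because $Q(r)=\ell_{va}\ell_{vb}$.

For the second part, $Q(r)=e^{-i\gamma}(r^2-\omega r+\lambda)$. The condition $Q(r_0)>0$ says that $r_0+\lambda/r_0-\omega=\nu e^{i\gamma}$, and substitution gives (2). ∎

## III. Algebraic Tests for Global Rigidity

Turning one agent turns it by the same angle in every realization. Global rigidity therefore depends only on the graph and the positions.

**Definition III.1 (Sign Test).** A *sign test* for $\mathcal G$ is a finite set of nonzero real polynomials in the free position coordinates whose signs determine, for every generic framework on $\mathcal G$, whether it is globally rigid.

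There is no restriction on the number of polynomials, or on how their signs are combined. Rank and semidefiniteness conditions on matrices with polynomial entries are covered, since they are determined by signs of minors.

**Theorem III.2.** *For every $n\ge8$ there is a directed graph $\mathcal H_n$ with $n$ vertices and $3n-4$ edges with the following properties.*

1. *There is a segment of infinitesimally rigid configurations, along which only one agent moves, on which global rigidity is gained or lost at least $2^{n-7}-1$ times. The same holds for all sufficiently small translates of this segment in configuration space.*
2. *Every sign test for $\mathcal H_n$ contains a polynomial of degree at least $2^{n-8}$.*

*Conversely, every sensing graph on $n$ vertices has a sign test of degree $2^{O(n)}$.*

In particular, global rigidity is not a generic property. It also cannot be characterized by rank or semidefiniteness conditions on matrices of polynomial size whose entries have polynomial degree.

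We first describe the construction. Let $m=n-6$. Add agents $a,b,d$ by triangulation, each seen by $\iota$ and $\kappa$ and each seeing $\iota$. Add a switch $v_0$ that sees $a$ and $d$. Put $a_k=a$ for even $k$ and $a_k=b$ for odd $k$. For $k=1,\dots,m$, add a triangulation $v_k$ that is seen by $\iota$ and $v_{k-1}$ and sees $a_k$.

For $0<t<1/2$, let $\chi(t)$ have zero headings and positions
$$p_a=1+\frac i5,\qquad p_b=\frac15+i,\qquad p_d=\frac{4t}{5\bar p_a},\qquad p_{v_k}=\begin{cases}4/5,&k\text{ even},\\ 4i/5,&k\text{ odd}.\end{cases}$$
Only $d$ moves with $t$. Some non-adjacent agents coincide, but a small generic translate of the segment separates them.

The second realization of this framework will follow an orbit of the logistic map
$$f(r)=5r(1-r).$$
The points of $[0,1]$ whose orbits remain in $[0,1]$ form a classical Cantor set [17]. We write $f^k$ for the $k$-th iterate.

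**Proposition III.3.** *Each $\chi(t)$ is infinitesimally rigid. There are real rational functions $\alpha_k,\alpha_k'$ of the positions, $1\le k\le m$, which are regular at every $\chi(t)$ and take the values*
$$\alpha_k=\tfrac54f^k(t),\qquad \alpha'_k=\tfrac54f^{k-1}(t)\tag{3}$$
*there. A framework sufficiently close to $\chi(t)$ fails to be globally rigid if and only if all these functions are positive.*

*Proof.* At $\chi(t)$, the two lines of sight of every triangulation are transversal. For the switch, Proposition II.4 applies with $\zeta=1$, $r_0=4/5$ and $\lambda=4t/5$, since
$$\operatorname{Im}\omega=\frac15\Big(\frac{4t}{5|p_a|^2}-1\Big)\ne0 .$$
The roots of $\operatorname{Im}Q$ are $4/5$ and $t$, and they are simple. Hence all blocks are invertible.

Now take a framework with positions $p$ close to those of $\chi(t)$. Its bearings determine the poses of $\iota,\kappa,a,b,d$, and allow exactly two poses of $v_0$. The true pose of $v_0$ extends only to the true configuration. Let $g_0$ be the other position. It is rational in $p$: the real number $g_0/p_{v_0}$ is the second root of a quadratic that has the root $1$ and has coefficients rational in $p$.

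Suppose that $v_{k-1}$ is placed at $g_{k-1}$. Its heading is fixed by its edge to $a_{k-1}$, so its ray towards $v_k$ has direction
$$w_k=(p_{v_k}-p_{v_{k-1}})\,\frac{p_{a_{k-1}}-g_{k-1}}{p_{a_{k-1}}-p_{v_{k-1}}}.\tag{4}$$
Define $g_k$ and the real numbers $\alpha_k,\alpha'_k$ recursively by intersecting the two lines of sight:
$$g_k=\alpha_kp_{v_k}=g_{k-1}+\alpha_k'w_k.\tag{5}$$

At $\chi(t)$, if $k$ is odd and $g_{k-1}=r$ is real, then $w_k=-4/5+4i(1-r)$. This direction is transversal to the imaginary axis, and (5) gives $\alpha'_k=5r/4$ and $g_k=if(r)$. Even $k$ follows by the reflection $z\mapsto i\bar z$. This proves regularity and (3).

At $\chi(t)$ the points $g_k$ lie on the axes, so near $\chi(t)$ they avoid $p_a$ and $p_b$. The second branch is therefore a realization exactly when each intersection lies on both open rays. This means that all $\alpha_k$ and $\alpha_k'$ are positive. ∎

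*Proof of Theorem III.2.* Since $r\le0$ implies $f(r)\le0$, all the values (3) are positive if and only if $f^m(t)>0$. Thus
$$\chi(t)\text{ is globally rigid}\iff f^m(t)\le0.\tag{6}$$
When $f^m(t)\neq0$, the answer is constant in a neighborhood of $\chi(t)$.

Every point of $[0,1]$ has two distinct preimages in $[0,1]$ under $f$. Hence $f^m$, which has degree $2^m$, has $2^m$ simple roots in $[0,1]$. They are symmetric about $1/2$, and they include $0$ but not $1/2$. They therefore cut $(0,1/2)$ into $2^{m-1}$ intervals of alternating sign. Choose one point in each interval, and a compact segment containing these points. This proves the first statement.

For the second statement, let
$$T=\{t\in(0,1/2): f^{m-1}(t)=1\}.$$
The same counting gives $|T|=2^{m-2}$. At $t\in T$, all the functions in (3) other than $\alpha_m$ are positive. Near such a point, global rigidity is thus equivalent to $\alpha_m\le0$.

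Let $y$ be the coordinate of $p_{v_m}$ along its axis, and let $p'$ collect the other free position coordinates. The point $g_{m-1}$ does not depend on $y$. By (4) and (5),
$$\alpha_m=\frac{[g_{m-1},w_m]}{[p_{v_m},w_m]},\qquad [g_{m-1},w_m]=A(p')\,y+B(p'),$$
with $A$ and $B$ rational. For $t\in T$ and $m$ odd, we have $g_{m-1}=1$ and $w_m=(iy-4/5)(1+i)/2$, so $A=1/2$. For $m$ even, reflection gives $A=-1/2$. Consequently, near every $\chi(t)$ with $t\in T$, the set $\{\alpha_m=0\}$ is the graph of *one and the same* rational function $y=\varphi(p')=-B/A$. Global rigidity holds on one side of this graph and fails on the other.

Some polynomial $P$ of a given sign test must satisfy $P(p',\varphi(p'))\equiv0$. Otherwise there would be a point of the graph, close to such a $\chi(t)$, at which no polynomial of the test vanishes. All signs would be constant around that point, although generic frameworks of both kinds occur there.

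This $P$ vanishes on $\{\alpha_m=0\}$ near each of the $|T|$ points. Since $\alpha_m$ changes sign along the segment at each of them, every sufficiently small translate of the segment contains $|T|$ distinct zeros of $P$. Choose a translate on which $P$ is not identically zero. Then $\deg P\ge|T|=2^{n-8}$.

For the converse, a framework fails to be globally rigid exactly when there are normalized positions $q$ and unit complex numbers $z_v$ with $(q,z)\ne(p,\mathbf 1)$ and
$$(q_v-q_u)\,\overline{z_u(p_v-p_u)}\in(0,\infty)\quad\text{for all }(u,v)\in\mathcal E .$$
This is an existential formula of degree three with $O(n)$ quantified real variables. Eliminating one block of $j$ quantified variables from a formula of degree $D$ produces polynomials of degree $D^{O(j)}$ [18, Ch. 14]. These polynomials form the required test. ∎

## IV. Encoding Formulas in Open Sets of Bearings

A *threshold system* has variables $s_x\in\{\pm1\}$, divided into three classes. Each constraint has the form
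$$\tau\,\big(k-L(x,y,z)\big)>0,\qquad L(x,y,z)=s_y+s_z-2s_x.\tag{7}$$
Here $x,y,z$ belong to the first, second and third class respectively, $\tau=\pm1$, and $k$ is odd with $|k|\le5$.

**Theorem IV.1.** *There are constants $\delta_0,c,C>0$ with the following property. Let $\Sigma$ be a threshold system whose variables and constraints number $n-4$ in total, and let $0<\delta\le\delta_0$. Then there are an explicit graph with $n$ vertices and $3n-4$ edges, a bearing vector $\beta^*$, and an estimate $\chi^0$, such that for every $\beta$ with $\|\beta-\beta^*\|_\infty\le\delta^3$:*

1. *The realizations of $\beta$ are in bijection with the solutions $s$ of $\Sigma$. Each variable $x$ is an agent, and $|p_x|=1+s_x\delta+O(\delta^2)$.*
2. *Every realization has edge lengths in $[c\delta,4]$, has margin in $[c\delta,C\delta]$, and is within $C\delta$ of $\chi^0$.*

The graph has three layers.

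*Base.* Add $a$ and $b$ by triangulation, each seen by $\iota$ and $\kappa$ and each seeing $\iota$. The eight nominal bearings are those of $p_a=i/2$ and $p_b=2i$, with all headings zero.

*Variables.* Assign the sites $-1$, $e^{-i\pi/3}$ and $e^{i\pi/3}$ to the three classes. A variable $x$ with site $\zeta_x$ is a switch that sees $a$ and $b$. Its three nominal bearings are those of the pose $(e^\delta\zeta_x,0)$.

*Constraints.* A constraint (7) is a resection $v$ that sees $x,y,z$, with
$$\beta^*_{vx}=\frac{(1+\tau)\pi}{2},\qquad \beta^*_{vy}=-\frac\pi6,\qquad \beta^*_{vz}=\frac\pi6+\frac{k\delta}{2\sqrt3}.$$

The estimate $\chi^0$ has zero headings. It places the base at its nominal positions, each variable at its site, and each constraint agent at $-1$. For rational $\delta$, all these data can be computed to any given number of digits in polynomial time.

In the next two propositions, $\delta$ is sufficiently small and $\|\beta-\beta^*\|_\infty\le\delta^3$. By transversality, the base has exactly one realization, which is within $O(\delta^3)$ of the nominal one.

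**Proposition IV.2.** *Each variable $x$ has exactly two poses, indexed by $s_x=\pm1$. They satisfy $p_x=\zeta_xe^{s_x\delta}+O(\delta^2)$ and $\psi_x=O(\delta)$. At both poses, the determinant of the block has modulus $\Theta(\delta)$.*

*Proof.* At the nominal data, (2) holds with $\lambda=1$, $r_0=e^\delta$ and $\operatorname{Im}\omega=\frac32\operatorname{Re}\zeta_x\neq0$. So both $\nu$ and $|\sin\gamma|$ are $\Theta(1)$.

The perturbation changes the coefficients of $Q$ by $O(\delta^3)$. After division by its leading coefficient, $\operatorname{Im}Q$ has coefficients within $O(\delta^3)$ of those of $(r-e^\delta)(r-e^{-\delta})$. Its discriminant is $4\sinh^2\delta+O(\delta^3)$, so its roots are $e^{\pm\delta}+O(\delta^2)$. At these roots, $\operatorname{Re}Q=\nu+O(\delta)>0$ and $|\operatorname{Im}Q'|=\Theta(\delta)$. Proposition II.4 gives the positions and the determinant. Finally, $\psi_x=\arg(p_a-p_x)-\beta_{xa}=O(\delta)$. ∎

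**Proposition IV.3.** *Fix the poses of the variables. A constraint agent $v$ has exactly one pose if (7) holds, and none otherwise. In the first case $|p_v-p_x|=\Theta(\delta)$ and $\psi_v=O(\delta)$, and the inverse of its block has norm $O(1)$.*

*Proof.* Put $Y=p_y-p_x$ and $Z=p_z-p_x$. Up to $O(\delta)$, these equal $\sqrt3e^{-i\pi/6}$ and $\sqrt3e^{i\pi/6}$. For small real $u$,
$$\arg(1+e^{u\pm i\pi/3})=\pm\Big(\frac\pi6+\frac{u}{2\sqrt3}\Big)+O(u^2).$$
Together with Proposition IV.2, this gives
$$\arg(Z/Y)=\frac\pi3+\frac{\delta L}{2\sqrt3}+O(\delta^2).\tag{8}$$

Substitute $w=1/(p_x-p_v)$. Then $(p_y-p_v)/(p_x-p_v)=1+Yw$, and similarly for $z$. The poses of $v$ therefore correspond to the numbers $w\neq0$ such that
$$1+Yw=re^{i(\beta_{vy}-\beta_{vx})},\qquad 1+Zw=r'e^{i(\beta_{vz}-\beta_{vx})},\qquad r,r'>0 .$$
Eliminating $w$ gives $rA-r'B=D$, where
$$A=\frac{e^{i(\beta_{vy}-\beta_{vx})}}{Y},\qquad B=\frac{e^{i(\beta_{vz}-\beta_{vx})}}{Z},\qquad D=\frac1Y-\frac1Z .$$
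Both $A$ and $B$ equal $-\tau/\sqrt3+O(\delta)$, and $D=i/\sqrt3+O(\delta)$. Hence both $[D,A]$ and $[D,B]$ equal $\tau/3+O(\delta)$. By (8),
$$[A,B]=\frac{\sin\big(\beta_{vz}-\beta_{vy}-\arg(Z/Y)\big)}{|Y||Z|}=\frac{\delta(k-L)}{6\sqrt3}+O(\delta^2).$$
This is nonzero because $k-L$ is odd. The unique real solution is
$$r=\frac{[D,B]}{[A,B]},\qquad r'=\frac{[D,A]}{[A,B]}.$$
Both numbers have the sign of $\tau(k-L)$ and modulus $\Theta(1/\delta)$. It follows that $w=rA-1/Y$ has modulus $\Theta(1/\delta)$. This proves the claims about existence, uniqueness and position. The heading is $\psi_v=\arg(p_y-p_v)-\beta_{vy}=O(\delta)$.

By (1), in the coordinates $(\operatorname{Re}\dot p_v,\operatorname{Im}\dot p_v,\dot\psi_v)$, the block is
$$\begin{bmatrix}0&\tau&0\\-1/2&-\sqrt3/2&-\sqrt3\\ 1/2&-\sqrt3/2&-\sqrt3\end{bmatrix}+O(\delta).$$
The displayed matrix has determinant $\pm\sqrt3$. ∎

*Proof of Theorem IV.1.* The two propositions give the bijection, the edge lengths and the distance from $\chi^0$. It remains to bound the margin.

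Each row of $M$ has at most five nonzero entries, all $O(1)$. Suppose that $\|Mh\|_\infty\le1$, and solve for $h$ layer by layer. The base components are $O(1)$. The variable components are $O(1/\delta)$ by Proposition IV.2 and Cramer's rule. The constraint components are then $O(1/\delta)$ by Proposition IV.3. Thus $\sigma\ge c\delta$.

For the upper bound, move one variable $x$ radially at unit speed, and choose $\dot\psi_x$ to annihilate the row $(x,a)$. The row $(\iota,x)$ gives zero. The row $(x,b)$ gives $\ell_{xb}\,\partial_r\arg Q=O(\delta)$. Keep the base and the other variables fixed, and move the constraint agents so that their rows give zero. Then $\|h\|\ge1$ and $\|Mh\|_\infty=O(\delta)$. ∎

We next express Boolean formulas as threshold systems.

**Proposition IV.4.** *A 3-CNF formula with $N$ variables and $K$ clauses can be converted in polynomial time to a threshold system with $7N$ variables and $6N+K$ constraints, whose solutions correspond bijectively to the satisfying assignments.*

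*Proof.* For even $j$, the equation $L=j$ is expressed by the two constraints $(\tau,k)=(1,j+1)$ and $(-1,j-1)$.

For each literal $l$, introduce $x_l,y_l,z_l$ and impose $L(x_l,y_l,z_l)=0$. This says that the three variables are equal, and we read the value $+1$ as true.

For each Boolean variable $u$, introduce $x'_u$ and impose $L(x'_u,y_u,z_{\neg u})=-2$. This says that $x'_u$ has value $+1$ and that $u$ and $\neg u$ have opposite values.

For each clause $l_1\vee l_2\vee l_3$, with repeated literals allowed, impose $L(x_{\neg l_1},y_{l_2},z_{l_3})>-3$. This fails exactly when all three literals are false. ∎

From now on, $\delta_0$ is rational and small enough that the error term in Theorem IV.1(1) is at most $\delta/4$. An estimate within $\delta/4$ of a realization then reveals $s$, through the signs of $|p_x|-1$.

**Corollary IV.5.** *There is a constant $\rho>0$ for which the following promise problem is coNP-hard. Given a graph with $3n-4$ edges and a rational configuration $\chi$, decide whether all configurations within $\rho$ of $\chi$ are globally rigid or none of them is.*

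*Proof.* Given a formula $\Phi(u_1,\dots,u_N)$, consider
$$(u_0\wedge\Phi)\vee(\neg u_0\wedge\neg u_1\wedge\dots\wedge\neg u_N).$$
Convert it to 3-CNF with one new variable per gate, which preserves the number of solutions. The result has a known solution, and this solution is unique if and only if $\Phi$ is unsatisfiable.

Apply Proposition IV.4 and Theorem IV.1 with $\delta=\delta_0$. In the realization of $\beta^*$ given by the known solution, every pose belongs to a fixed finite list. Let $\chi$ be a rational approximation of this realization to within $\rho$. Edge lengths are at least $c\delta_0$, so for a small constant $\rho$, all configurations within $\rho$ of $\chi$ have bearings within $\delta_0^3$ of $\beta^*$. Each of them is globally rigid exactly when $\Phi$ is unsatisfiable. ∎

## V. Estimation of Relative Positions

An *estimator* is a possibly randomized algorithm that receives $\mathcal G,\iota,\kappa$ and has access to the exact bearings in $[0,2\pi)$. It may read as many binary digits as it wishes, at unit cost per digit. It may be centralized, so the lower bounds also apply to the total work of a distributed algorithm.

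We first determine how large the radius $\epsilon$ of [1] can be made by any efficient method.

**Theorem V.1.** *Consider frameworks with edge lengths at most $4$ and margin $\sigma>0$.*

1. *Given $0<\varepsilon\le\min\{\sigma,1/2\}$ and an estimate within $\sigma/40$ of the true configuration, an estimate within $\varepsilon$ can be computed in time polynomial in $n$ and $\log(1/\varepsilon)$.*
2. *There is a constant $C_1$ such that, unless NP = RP, no estimator achieves this with probability at least $1/2$ when $\sigma/40$ is replaced by $C_1\sigma$. This remains true for generic, globally rigid frameworks with $3n-4$ edges and $\sigma\in[c\delta(n),C\delta(n)]$. Here $\delta(n)\in(0,\delta_0]$ is any prescribed rational sequence computable in time polynomial in $n$, for example a constant.*

The first part is a standard Newton argument, using the minimax step of Osborne and Watson [19]. It is included to show that the second part is tight.

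*Proof.* Let $\chi$ be the true configuration, and define
$$F_{uv}(\hat\chi)=\operatorname{Im}\big(e^{-i(\hat\psi_u+\beta_{uv})}(\hat p_v-\hat p_u)\big).$$
Then $F(\chi)=0$ and $DF(\chi)=M$. On the unit ball around $\chi$, direct differentiation gives
$$|D^2F_{uv}(h,h')|\le\big((\ell_{uv}+2)+2+2\big)\|h\|\|h'\|\le10\|h\|\|h'\| .$$

Let $\hat\chi=\chi+h$ with $r=\|h\|\le\sigma/40$. Since $\sigma\le6$ by (1), this point is in the unit ball. Compute rational approximations $\tilde F$ of $F(\hat\chi)$ and $J$ of $DF(\hat\chi)$, with errors at most $\eta=10^{-4}\varepsilon^2$ in the max norm and the induced operator norm. By linear programming, find a step $g$ that minimizes $\|\tilde F+Jg\|_\infty$.

The step $-h$ has residual at most $5r^2+2\eta$, so
$$\|J(g+h)\|_\infty\le10r^2+4\eta .$$
Moreover, $\|J-M\|\le10r+\eta\le\sigma/2$. After rounding $\hat\chi+g$ to within $\eta$, the new error is at most
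$$\frac{10r^2+4\eta}{\sigma/2}+\eta\le\frac r2+\frac{\varepsilon}{80}.$$
The iterates thus stay within $\sigma/40$ of $\chi$, and they reach error $\varepsilon$ after $O(\log(1/\varepsilon))$ steps.

For the second part we use the theorem of Valiant and Vazirani [20]: unless NP = RP, no randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula. Given such a formula, apply Proposition IV.4 and Theorem IV.1 with $\delta=\delta(n)$. Choose a dyadic cube of bearing vectors contained in the $\delta^3$-neighborhood of $\beta^*$. Draw $\beta$ uniformly from this cube, generating its digits as they are requested.

The vector $\beta$ has exactly one realization, which is therefore globally rigid. It is generic with probability one. A rational approximation of $\chi^0$ is within $(C+1)\delta\le C_1\sigma$ of it, where $C_1=(C+1)/c$. Run the estimator from this approximation with $\varepsilon$ a small constant multiple of $\delta$. Its output reveals the satisfying assignment. ∎

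We now turn to smoothed complexity in the sense of Spielman and Teng [21]. An adversary chooses $(\mathcal G,\chi^*)$, and the true configuration is drawn uniformly from the ball of radius $\rho$ around $\chi^*$. The free positions and the headings are thus perturbed independently. The estimator has access to the resulting exact bearings, but is not given $\chi^*$.

Call $(\mathcal G,\chi^*)$ *$\rho$-regular* if $|\mathcal E|=3n-4$ and every configuration in this ball is globally rigid with margin at least $\rho$. The *randomized exponential time hypothesis* states that, for some $\gamma>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\gamma N})$.

**Theorem V.2.** *Assume the randomized exponential time hypothesis. There are constants $\rho,c_2>0$ such that, for every estimator running in time $O(2^{c_2n})$, there are $\rho$-regular instances with arbitrarily large $n$ on which it returns an estimate within $\rho$ of the true configuration with probability less than $2^{-c_2n}$.*

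*Proof.* Calabro, Impagliazzo, Kabanets and Paturi [22] show that if 3-SAT with at most one solution has randomized $O(2^{\gamma N})$ algorithms for all $\gamma>0$, then so does 3-SAT. The sparsification lemma [23] rewrites a 3-CNF formula, for any $\gamma>0$ and in time $2^{\gamma N}\operatorname{poly}(N)$, as a disjunction of at most $2^{\gamma N}$ such formulas on the same variables, each with $O_\gamma(N)$ clauses. If the original formula has at most one solution, so does each of these. The hypothesis therefore gives a constant $\gamma_0>0$ such that no randomized algorithm solves all uniquely satisfiable formulas in time $O(2^{\gamma_0(N+K)})$.

Encode such a formula with $\delta=\delta_0$, so that $n=13N+K+4$. For $\|\beta-\beta^*\|_\infty\le\delta_0^3$, let $R(\beta)$ be the unique realization. The map $R$ is injective, and it is smooth by the inverse function theorem.

By block triangularity, $|\det DR|$ is a product of at most $n$ factors. Each factor is a smooth positive function of at most $20$ bearings on a compact cube, and it belongs to a fixed finite list of such functions. Their logarithms have a common Lipschitz constant. Hence $|\det DR|$ varies by a factor of at most $e^{O(tn)}$ on any subcube of side $t$.

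Let $U$ be a dyadic subcube of small constant side $t$, and put $\rho=t^2$. Since edge lengths are at least $c\delta_0$, moving the poses by $\rho$ changes the bearings by $O(\rho)$. So there is a concentric cube $U'$ of side $t-O(t^2)$ such that, for every $\chi^*\in R(U')$, all configurations within $\rho$ of $\chi^*$ have bearings in $U$. By uniqueness, these configurations lie in $R(U)$. For small $t$, every such $\chi^*$ is $\rho$-regular and $\rho\le\delta_0/4$.

Let $q(\chi)$ be the success probability of the estimator when the true configuration is $\chi$. Suppose that, for all large $n$, it succeeds with probability at least $2^{-c_2n}$ on every $\rho$-regular instance. For each $h$ with $\|h\|\le\rho$,
$$\int_{R(U)}q(\chi)\,d\chi\ \ge\ \int_{R(U')}q(\chi^*+h)\,d\chi^* .$$
Averaging over $h$ shows that the left side is at least $2^{-c_2n}\operatorname{vol}R(U')$. A change of variables gives
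$$\frac1{\operatorname{vol}U}\int_Uq(R(\beta))\,d\beta\ \ge\ 2^{-c_2n}e^{-O(tn)}\,\frac{\operatorname{vol}U'}{\operatorname{vol}U}\ \ge\ 2^{-c_2n}e^{-O(tn)}.$$

We can sample $\beta$ uniformly from $U$ without knowing the satisfying assignment. Run the estimator on $2^{c_2n}e^{O(tn)}$ independent samples, and check each decoded assignment against the formula. This finds the solution with probability at least $2/3$, in time $2^{(2c_2+O(t))n}\operatorname{poly}(n)$. For sufficiently small $c_2$ and $t$, this contradicts the choice of $\gamma_0$. ∎

**Remark V.3.** Corollary IV.5 and Theorem V.1(2) hold on a sequence of sensing graphs fixed in advance. Include a constraint agent for each of the $(2N)^3$ possible clauses. Give each absent clause the parameters $(\tau,k)=(-1,-5)$, for which (7) always holds. The graph then depends only on $N$, and the formula is carried entirely by the bearings.

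## VI. Example

Consider $\mathcal H_8$, which has $20$ edges. By (6), the framework $\chi(t)$ is globally rigid exactly when $(5-\sqrt5)/10\le t<1/2$.

At $t=1/10$, the agents $v_0,v_1,v_2$ are at $4/5$, $4i/5$ and $4/5$. The same bearings are also realized with these agents at $1/10$, $9i/20$ and $99/80$.

At $t=2/5$, the second branch would place them at $2/5$, $6i/5$ and $-6/5$. The last point is on the correct line through $\iota$ but on the wrong ray, so the framework is globally rigid.

Adding the agent $v_3$ makes the case $t=1/10$ globally rigid as well, because $f(99/80)<0$. The new agent removes the ambiguity although it brings three unknowns and only three measurements.

## VII. Conclusion

This work established limits on extending the local results of [1], even for generic frameworks and exact bearings. Sign tests for global rigidity in $SE(2)$ need exponential degree, and deciding global rigidity is coNP-hard on open sets of configurations. For bounded edge lengths, and unless NP = RP, the radius of convergence of Newton's method is optimal among polynomial-time estimators up to a constant factor.

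Our constructions use graphs without redundant edges, and they place many agents near a few sites. It remains open whether exact generic bearings are also hard to invert on graphs whose generic frameworks are all globally rigid. Our results also do not determine the complexity of recognizing those graphs.
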